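# Asymptotic Convexity, with Sharp Exponents, of Plane Free Material Optimization under Boundary Displacement Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords.** structural optimization, material optimization, displacement constraints, hidden convexity, duality gap

**AMS subject classifications.** 74B05, 74P05, 90C22, 90C26, 90C46

## Abstract

Displacement constraints make multiple-load free material optimization nonconvex. We show that this nonconvexity disappears at a definite rate as the lower bound $\rho$ on the material stiffness tends to zero. The setting is the continuum model in the plane, with finitely many loads and displacement measurements on the boundary, and with piecewise smooth boundary and data. The limiting set of attainable responses is convex and is determined by weighted minimum compliance problems. On bounded sets it is approximated to within $O(\rho^{1/3})$ if only the mutual compliances of the loads are measured, and to within $O(\rho^{1/4})$ in general. The same bounds hold for the Lagrangian duality gap, provided the objective and constraints are convex in the response and the limit problem has a minimizer and a Slater point. An example shows that neither approximation exponent can be improved, and that a duality gap of size $\rho^{1/3+o(1)}$ occurs.

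## 1 Introduction

In free material optimization (FMO) the whole elasticity tensor is designed at every point of a body [2]. For minimum compliance the problem is convex, and its multiple-load version can be solved through a semidefinite dual [1]. Applications also call for displacement constraints [9], which destroy convexity in the design variable. Stingl, Kočvara and Leugering [14] named the possibility of a duality gap as one reason for developing a primal method. Their convergence theory covers convex problems. Existence of solutions and convergence of discretizations for the constrained model were later obtained in [8]. These works leave open which displacements can be produced with a given amount of material, and how large the duality gap is.

We answer both questions asymptotically, for plane bodies that are loaded and observed on the boundary. In the limit of a small lower stiffness bound $\rho$, the only restrictions on the response are reciprocity and the bounds given by weighted compliance minimization. A response obeying these restrictions is attained *exactly* once its compliances are raised by $O(\rho^{1/4})$. If only the mutual compliances of the loads are prescribed, $O(\rho^{1/3})$ is enough. Both exponents are optimal. Hence a convex problem gives the global optimal value up to these errors, under the regularity conditions of Corollary 2.2.

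The closest earlier results belong to the theory of composites. With unlimited stiffness available, one can realize every positive elasticity tensor [13], general nonlocal energies in three dimensions [4], and every balanced nonnegative response matrix of a spring network [7]. For a fixed solid and volume fraction, Milton, Briane and Harutyunyan [11] used thin slipping walls to soften selected modes while preserving others; see also [12]. We borrow this idea. Bogdan [3] has recently described the full set of effective tensors of a solid with voids, which is convex. The results of [3, 11, 12] concern local effective tensors at infinite contrast. Convexity of a set of tensors does not imply convexity of the responses of a body: in FMO the admissible tensors form a convex set from the start. To our knowledge, neither the convexity of the responses under the FMO constraints nor the rates in $\rho$ were known.

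Section 2 gives the model and the results. Section 3 constructs a thin linkage that couples distant parts of a body while letting stress pass through it. Section 4 uses it to prove the upper bounds, and Section 5 proves the lower bounds. Section 6 discusses the limits of the results.

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order, and $\sigma:e=\operatorname{Tr}(\sigma e)$. Rotation of a vector $d$ by a right angle gives $d^\perp$. The notation $X\lesssim Y$ means $X\le cY$, where the dependence of $c$ is specified in each section. The Airy operator is
$$\mathcal AU=\begin{pmatrix}\partial_2^2U&-\partial_1\partial_2U\\-\partial_1\partial_2U&\partial_1^2U\end{pmatrix}.$$
Its values are divergence free. On a bounded simply connected Lipschitz domain, every divergence-free symmetric $L^2$ field equals $\mathcal AU$ for some $U\in H^2$.

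## 2 Free material optimization with displacement constraints

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, clamped on an open part $\Gamma_0$ of its boundary, and let $\Gamma=\partial\Omega\setminus\overline{\Gamma_0}$. Put $\mathcal V=\{v\in H^1(\Omega)^2: v=0\text{ on }\Gamma_0\}$, and let $e(v)$ be the symmetric gradient.

We are given $f_1,\dots,f_N\in L^2(\Gamma)^2$, acting by $f(v)=\int_\Gamma f\cdot v$. The first $K\ge1$ of them are *loads*. The others, if any, are *sensors*, which only measure displacements. We allow $\Gamma_0=\emptyset$; then all $f_l$ must vanish on rigid motions, and displacements are taken modulo rigid motions. Throughout we assume:

**(A)** There is an open set $\Gamma_1\subset\Gamma$ on which the boundary and the $f_l$ are $C^\infty$, and on which the $f_l$ are linearly independent.

This holds for linearly independent, piecewise smooth data on a piecewise smooth boundary.

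A material is a symmetric operator on $\mathbb S^2$, identified with a matrix in $\mathbb S^3$ by an orthonormal basis. For fixed $\bar\rho,\bar v>0$, the admissible designs are those of [14]:
$$\mathcal E_\rho=\Big\{E\in L^\infty(\Omega;\mathbb S^3):\ E\succeq\rho I,\ \operatorname{Tr}E\le\bar\rho\text{ a.e.},\ \int_\Omega\operatorname{Tr}E\le\bar v\Big\},\qquad \mathcal E_+=\bigcup_{\rho>0}\mathcal E_\rho .$$
Let
$$\Sigma(f)=\Big\{\sigma\in L^2(\Omega;\mathbb S^2):\int_\Omega\sigma:e(v)=f(v)\text{ for all }v\in\mathcal V\Big\}.$$
For $E\in\mathcal E_+$, define $u_l\in\mathcal V$ by $Ee(u_l)\in\Sigma(f_l)$, and define $C(E)\in\mathbb S^N$ by $C_{lk}(E)=f_l(u_k)$. With $f_a=\sum a_lf_l$, the two energy principles read
$$a^\top C(E)a=\min_{\sigma\in\Sigma(f_a)}\int_\Omega\sigma:E^{-1}\sigma=\max_{v\ne0}\frac{f_a(v)^2}{\int_\Omega e(v):Ee(v)}.\tag{1}$$
We shall also use the elementary inequality
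$$(\sigma+\tau):(E+F)^{-1}(\sigma+\tau)\le\sigma:E^{-1}\sigma+\tau:F^{-1}\tau\qquad(E,F\succ0).\tag{2}$$

The *response* $Y(E)\in\mathbb R^{N\times K}$ consists of the first $K$ columns of $C(E)$. It lists all measurements in all load cases. For $Y\in\mathbb R^{N\times K}$, let $Y^\circ$ be its upper $K\times K$ block. Define
$$\mathcal C=\overline{\{C\in\mathbb S^K: C\succeq Y(E)^\circ\text{ for some }E\in\mathcal E_+\}},\qquad\mathcal Y=\{Y:Y^\circ\in\mathcal C\}.$$
Compliance is convex in $E$, so both sets are convex. Since $\mathcal C$ is also closed under addition of positive semidefinite matrices, separation gives
$$\mathcal C=\{C\in\mathbb S^K: W:C\ge\Phi(W)\text{ for all }W\succeq0\},\qquad\Phi(W)=\inf_{E\in\mathcal E_+}W:Y(E)^\circ.$$
Diagonalizing $W$ shows that $\Phi(W)$ is the value of a weighted multiple-load compliance problem, as treated in [14], for linear combinations of the loads.

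Every response belongs to $\mathcal Y$. The main theorem is a converse. Let $J\in\mathbb R^{N\times K}$ have upper block $I$ and all other entries zero, and put
$$\alpha=\tfrac13\quad\text{if }N=K,\qquad\alpha=\tfrac14\quad\text{if }N>K.$$

**Theorem 2.1.** *Assume (A). For every $R>0$ there are $c,\rho_0>0$ with the following property. If $0<\rho\le\rho_0$, $Y\in\mathcal Y$, $|Y|\le R$ and $c\rho^\alpha\le\varepsilon\le1$, then*
$$Y+\varepsilon J=Y(E)\quad\text{for some }E\in\mathcal E_\rho.$$
*In particular, the closure of $\{Y(E):E\in\mathcal E_+\}$ is the convex set $\mathcal Y$.*

The sensor rows of $Y\in\mathcal Y$ are unrestricted. Thus any bounded sensor readings can be imposed, in all load cases at once, for $O(\rho^{1/4})$ in additional compliance.

Let $g_0,\dots,g_m:\mathbb R^{N\times K}\to\mathbb R$ be convex. The constrained FMO problem, its Lagrangian dual and its convex limit have the values
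$$P_\rho=\inf\{g_0(Y(E)):E\in\mathcal E_\rho,\ g_i(Y(E))\le0,\ 1\le i\le m\},$$
$$D_\rho=\sup_{\lambda\ge0}\ \inf_{E\in\mathcal E_\rho}\Big(g_0+\sum_{i=1}^m\lambda_ig_i\Big)(Y(E)),$$
$$P_0=\inf\{g_0(Y):Y\in\mathcal Y,\ g_i(Y)\le0,\ 1\le i\le m\}.$$
This includes weighted and worst-case compliance with two-sided bounds on measured displacements.

**Corollary 2.2.** *Assume (A). Suppose that $P_0$ is attained and that some $\hat Y\in\mathcal Y$ has $g_i(\hat Y)<0$ for $1\le i\le m$. Then, for some $c$ and all small $\rho$,*
$$P_0\le D_\rho\le P_\rho\le P_0+c\rho^\alpha.$$

For the lower bounds, let $s_1,s_2,s_3$ be an orthonormal basis of $\mathbb S^2$, let $n$ be the outer normal, and take
$$\begin{gathered}\Omega=\{\tfrac12<|x|<5\},\qquad\Gamma_0=\emptyset,\qquad\bar\rho=3,\qquad\bar v=3|\Omega|,\\ f_j=s_jn\ \ (j=1,2,3),\qquad f_4=n\,\mathbf 1_{\{|x|=1/2\}},\qquad g_0(Y)=Y_{11}+Y_{22}+Y_{33}.\end{gathered}\tag{3}$$

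**Theorem 2.3.** *For the data (3), both problems below satisfy the hypotheses of Corollary 2.2. For each $\delta>0$, the stated bounds hold for all sufficiently small $\rho$.*

a) *Let $K=N=4$ and impose $Y_{44}\ge\bar c$, where $\bar c$ is a sufficiently large absolute constant. Then $P_\rho-D_\rho\ge\rho^{1/3+\delta}$.*

b) *Let $K=3$, $N=4$ and impose $Y_{41}\ge C_{41}(I)+1$. Then $P_\rho-P_0\ge\rho^{1/4+\delta}$.*

*Consequently neither value of $\alpha$ can be increased in Theorem 2.1 or Corollary 2.2.*

## 3 A thin linkage

In this section $R$ is fixed, constants depend only on $R$, and $h$ is sufficiently small. We tile the plane by equilateral triangles of side $h$.

**Definition 3.1.** A *chain* is a sequence of distinct lattice triangles $T_0,\dots,T_n$, with $n\le R/h$, such that $T_{i-1}\cap T_i$ is an edge $[p_i,q_i]$. The labels are chosen so that $p_{i+1}=p_i$ or $q_{i+1}=q_i$. We put $d_i=(p_i-q_i)/h$ and $m_i^0=(p_i+q_i)/2$.

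We place a hinge near each midpoint and connect consecutive hinges. A slight kink at each hinge converts a large motion along the chain into a prescribed slip across it.

**Lemma 3.2.** *Let $w$ assign to each lattice vertex a vector of length at most $R$, with $w=0$ at the vertices of $T_0$ and $T_n$. There are points $m_i$ and vectors $z_i$, depending continuously on $w$, such that $|m_i-m_i^0|\lesssim h^2$, $|z_i|\lesssim h^{-1}$, and*
$$(z_i-w(p_i))\cdot(m_i-p_i)=(z_i-w(q_i))\cdot(m_i-q_i)=0\qquad(1\le i\le n),\tag{4}$$
$$(z_{i+1}-z_i)\cdot(m_{i+1}-m_i)=0\qquad(1\le i<n).\tag{5}$$
*Moreover $m_1=m_1^0$, $m_n=m_n^0$, $z_n\perp d_n$ and $|z_n|\ge h^{-1}$.*

*Proof.* For large $\lambda$, put $m_i(\lambda)=m_i^0+h\kappa_id_i^\perp$ and $z_i(\lambda)=\lambda d_i^\perp+\mu_id_i$, where
$$\kappa_i=\frac{(w(q_i)-w(p_i))\cdot d_i}{4\lambda-2(w(p_i)+w(q_i))\cdot d_i^\perp},\qquad\mu_i=w(q_i)\cdot d_i+2\kappa_i\big(w(q_i)\cdot d_i^\perp-\lambda\big).$$
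Substitution gives (4). We have $\kappa_i=O(\lambda^{-1})$ and $\mu_i=O(1)$. Their derivatives in $\lambda$ are $O(\lambda^{-2})$ and $O(\lambda^{-1})$.

Suppose $\lambda_i\ge h^{-1}$ has been chosen, and consider
$$F(\lambda)=h^{-1}\big(z_{i+1}(\lambda)-z_i(\lambda_i)\big)\cdot\big(m_{i+1}(\lambda)-m_i(\lambda_i)\big).$$
The vector $m_{i+1}^0-m_i^0=\pm\frac h2(d_{i+1}-d_i)$ is orthogonal to $d_{i+1}^\perp-d_i^\perp$. Hence $F(\lambda_i)=O(1)$. On $[\lambda_i/2,2\lambda_i]$ we have $F'=\pm\sqrt3/4+O(h)$. So $F$ has a unique zero $\lambda_{i+1}$ in this interval. It depends continuously on the data and satisfies $|\lambda_{i+1}-\lambda_i|\le c'$, with $c'$ depending only on $R$.

Starting from $\lambda_1=(1+c'R)/h$, all $\lambda_i$ stay between $1/h$ and $(1+2c'R)/h$. Take $m_i=m_i(\lambda_i)$ and $z_i=z_i(\lambda_i)$. At both ends $\kappa_i=\mu_i=0$. $\square$

We now refine the lattice along the chain. Replace $[p_i,q_i]$ by $[p_i,m_i]$ and $[m_i,q_i]$, and insert the edges $[m_i,m_{i+1}]$. Each inner $T_i$ becomes a triangle and a quadrilateral. Divide the quadrilateral by its diagonal from $m_i$, and join $m_1$ to the third vertex of $T_0$. These diagonals and the edge in $T_0$ are called *idle*. Finally join $m_n$ to the third vertex of $T_n$; this edge is the *spring*. The refined triangles have diameter comparable to $h$ and angles bounded below.

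Let $\vartheta_x$ be the hat function of a vertex $x$ of the refined mesh. Its *joint* is the set $\{\vartheta_x>3/4\}$. The *bar* of an edge is its $\delta_0h$-neighbourhood with all joints removed. We fix $\delta_0>0$ so small that the bars are disjoint, and each lies in the part of its two adjacent triangles where the third barycentric coordinate is less than $1/4$. Let $\eta$ be a standard radial mollifier of radius $\delta_0h$.

A *truss stress* is a field
$$\hat\sigma=\eta*\sum_{[x,y]}F_{xy}\,b_{xy}\otimes b_{xy}\;\mathcal H^1|_{[x,y]},\qquad b_{xy}=\frac{y-x}{|y-x|},\tag{6}$$
with $F_{xy}=0$ on idle edges. It is uniaxial on each bar and vanishes outside the joints and non-idle bars. The next proof uses Maxwell's correspondence between such forces and piecewise affine Airy functions [10].

**Lemma 3.3.** *Let $\mathcal N$ be the $20h$-neighbourhood of the chain. Suppose that $\sigma=\mathcal AU$ on $\mathcal N$ and $\int_{\mathcal N}|\sigma|^2\le Rh$. There is $U'\in H^2$ with compact support in $\mathcal N$ such that $\hat\sigma=\sigma+\mathcal AU'$ equals a truss stress on the chain and $\int_{\mathcal N}|\hat\sigma|^2\lesssim h$.*

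*Proof.* Consider the $O(1/h)$ lattice triangles $T$ within distance $5h$ of the chain. Let $\beta_T$ be the $L^2$ norm of $\sigma$ on the disc of radius $5h$ about the centre of $T$. Then $\sum\beta_T^2\lesssim h$, and therefore $\sum\beta_T\lesssim1$. Let $\ell_T$ be the affine interpolant of $U$ on $T$. On that disc, the standard interpolation estimate gives
$$\|U-\ell_T\|_{L^\infty}+\|\nabla(U-\ell_T)\|_{L^2}\lesssim h\beta_T.\tag{7}$$
Write $\ell_i$ and $\beta_i$ when $T=T_i$.

Define a continuous function $\Pi$, affine on each refined triangle, as follows. At lattice vertices $\Pi=U$. Put $\Pi(m_1)=\ell_1(m_1)$, and choose $\Pi(m_{i+1})$ successively so that $\Pi$ is affine on the quadrilateral of $T_i$. Then $\nabla\Pi$ does not jump across idle edges, so $\mathcal A(\eta*\Pi)$ has the form (6).

Let $\nu_i=(\Pi-\ell_i)(m_i)$. On the quadrilateral, $\Pi-\ell_i$ is affine and vanishes on the undivided edge of $T_i$. The distances of $m_i$ and $m_{i+1}$ from the line through that edge have ratio $1+O(h)$. Also $\ell_i-\ell_{i+1}$ vanishes at $m_{i+1}^0$, and its gradient is $O(\beta_i)$ by (7). Hence
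$$\nu_1=0,\qquad|\nu_{i+1}|\le(1+ch)|\nu_i|+ch^2\beta_i.$$
Since $n\le R/h$, this gives $|\nu_i|\lesssim h^2$. Thus $|\Pi-\ell_T|\lesssim h\beta_T+h^2$ within distance $h$ of $T$.

Take a cutoff $\zeta$ equal to one within distance $h$ of the chain and zero beyond distance $3h$, with $|\nabla^k\zeta|\lesssim h^{-k}$ for $k\le2$. Put $U'=\zeta(\eta*\Pi-U)$. Since $\eta*\ell_T=\ell_T$, the last bound and (7) give $\|\nabla^2U'\|_{L^2(T)}\lesssim\beta_T+h$. Squaring and summing completes the proof. $\square$

Nodal displacements $v(x)$ on the refined mesh will be extended by
$$v=\sum_xv(x)\chi_x,\qquad\chi_x=\frac{(\vartheta_x-\frac14)_+}{\sum_y(\vartheta_y-\frac14)_+}.\tag{8}$$
The denominator is at least $1/4$, so $|\nabla\chi_x|\lesssim1/h$.

**Lemma 3.4.** *The field (8) is constant on each joint. On the bar of $[x,y]$, with $b=b_{xy}$ and elongation $\Delta_{xy}=(v(y)-v(x))\cdot b$, every truss stress satisfies*
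$$|b\cdot e(v)b|\lesssim|\Delta_{xy}|/h,\qquad\int_{\rm bar}\hat\sigma:e(v)=F_{xy}\Delta_{xy}.$$

*Proof.* On the joint of $x$ we have $\chi_x=1$. On the bar we have $\chi_x+\chi_y=1$, so $b\cdot e(v)b=\Delta_{xy}\partial_b\chi_y$. Finally,
$$\int(\eta*\mathcal H^1|_{[x,y]})\,\partial_b\chi_y=\int\eta(z)\big(\chi_y(y+z)-\chi_y(x+z)\big)\,dz=1.\qquad\square$$

## 4 Exact realization of responses

In this section constants may depend on $\Omega$, $\Gamma_0$, the $f_l$, $\bar\rho$, $\bar v$ and $R$. They do not depend on the initial design, which may be merely measurable. Both cases of Theorem 2.1 follow from one statement.

**Proposition 4.1.** *For every $R$ there are $c,h_0>0$ such that the following holds. Let $E\in\mathcal E_+$, let $\sigma_l\in\Sigma(f_l)$ satisfy $\|\sigma_l\|_{L^2}\le R$ for $1\le l\le N$, and put $Q_{kl}=\int_\Omega\sigma_k:E^{-1}\sigma_l$. If $0<h\le h_0$ and $0<\rho\le h^3$, then every $C\in\mathbb S^N$ with*
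$$(1+ch)Q+chI\ \preceq\ C\ \preceq\ \frac1{c(h+\rho h^{-3})}\,I\tag{9}$$
*equals $C(E')$ for some $E'\in\mathcal E_\rho$.*

We first construct a family of designs indexed by $\mathcal B=\{B\in\mathbb S^N:0\preceq B\preceq I\}$.

**Lemma 4.2.** *In the setting of Proposition 4.1, there are $E_B\in\mathcal E_\rho$, $B\in\mathcal B$, such that $C(E_B)$ is continuous in $B$ and, for unit vectors $a$,*
$$Ba=0\ \Longrightarrow\ a^\top C(E_B)a\le(1+ch)\,a^\top Qa+ch,\tag{10}$$
$$Ba=a\ \Longrightarrow\ a^\top C(E_B)a\ge\frac1{c(h+\rho h^{-3})}.\tag{11}$$

*Proof.* **Step 1: coordinates.** By (A), there are finitely many points $x_i\in\Gamma_1$ such that no $f_a$ with $a\ne0$ vanishes at all of them. Join them by a tree in $\Omega$ and thicken it. This gives a smooth simply connected domain $\Omega_*\subset\Omega$ that coincides with $\Omega$ near each $x_i$.

Near $\partial\Omega_*$ we use coordinates $(s,r)\in(0,L)\times(-r_0,r_0)$, given by arc length and signed distance, with $r>0$ in $\Omega_*$ and $x_i=(s_i,0)$. Choose $\tau_0$ and $r_0$ so small that the boxes $O_i=\{|s-s_i|<4\tau_0,\ |r|<r_0\}$ are disjoint, lie in this strip, and satisfy
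$$O_i\cap\Omega=O_i\cap\{r>0\},\qquad\overline{O_i}\cap\partial\Omega\subset\Gamma_1.$$
By the choice of the $x_i$, there are smooth fields $\psi^1,\dots,\psi^N$, compactly supported in $\bigcup_i\{|s-s_i|<\tau_0,\ |r|<r_0/2\}$, with $f_k(\psi^l)=\delta_{kl}$.

**Step 2: clearing a boundary layer.** Put $H=100(N+1)h$. Let $\sigma_l^0\in\Sigma(f_l)$ be the equilibrium stress for the material $I$. By elliptic regularity it is smooth on $\overline{O_i\cap\Omega}$. The field $\sigma_l-\sigma_l^0$, extended by zero, is divergence free in $O_i$. It therefore equals $\mathcal AU_l$ there, with $U_l=0$ for $r<0$ and $\|U_l\|_{H^2}\lesssim1$.

Fix $\zeta\in C_c^\infty(\bigcup O_i)$ with $0\le\zeta\le1$, equal to one where $|s-s_i|\le3\tau_0$ and $|r|\le r_0/2$. Define $\Psi(s,r)=(s,r-H\zeta)$ in the boxes and $\Psi=\mathrm{id}$ elsewhere. This is a diffeomorphism within $O(h)$ of the identity in $C^2$. Set
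$$\tilde\sigma_l=\sigma_l^0+\mathcal A(U_l\circ\Psi)\ \text{ in }O_i\cap\Omega,\qquad\tilde\sigma_l=\sigma_l\ \text{ elsewhere}.$$
The function $U_l\circ\Psi-U_l$ has compact support in $O_i$ and vanishes for $r<0$. Hence $\tilde\sigma_l\in\Sigma(f_l)$.

Let $\Omega_1=\{x\in\Omega:\Psi(x)\in\Omega\}$ and $\Omega_2=\Omega\setminus\Omega_1$. The chain rule gives
$$\|\tilde\sigma_l-\sigma_l\circ\Psi\|_{L^2(\Omega_1)}\lesssim h,\qquad|\tilde\sigma_l|\lesssim1\text{ on }\Omega_2,\qquad|\Omega_2|\lesssim h.\tag{12}$$

**Step 3: choosing the chains.** Fix $\gamma>0$ with $\gamma L<r_0/2$ and $\gamma|\nabla s|\le1/100$. For $\tau\in[\tau_0,2\tau_0]$, put
$$G=r-\gamma\big(\min_i|s-s_i|-\tau\big)_+,\qquad Z_\tau=\{0<G<H\}.$$
The band $Z_\tau$ lies in $\Omega_*$ and has area $O(h)$. Its part with $\min_i|s-s_i|\le\tau$ lies in $\Omega_2$. A given point belongs to the remaining part only for a set of $\tau$ of length at most $H/\gamma$. Averaging over $\tau$ and using (12), we can fix $\tau$ such that $Z=Z_\tau$ satisfies
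$$\sum_l\int_Z|\tilde\sigma_l|^2\lesssim h.\tag{13}$$

Let $G_h$ be the piecewise affine lattice interpolant of $G$. Its gradient is within $1/10$ of $\nabla r$, so $G_h$ is strictly increasing in $r$. For $j=1,\dots,N$, choose a level $H_j$ within $h$ of $100jh$ that is not a value of $G$ at a vertex. Over $\tau_0\le s\le L-\tau_0$, the set $\{G_h=H_j\}$ is a graph and meets each triangle in at most one segment. The triangles it crosses form a chain of $O(1/h)$ triangles, with $G(p_i)<H_j<G(q_i)$.

The $20h$-neighbourhoods of these $N$ chains are disjoint and contained in $Z$. The ends of the chains are away from the supports of the $\psi^l$. None of these choices depends on $B$.

**Step 4: the design.** Put $\psi_j=\sum_lB_{lj}\psi^l$. At a lattice vertex $x$, set $w_j(x)=\psi_j(x)$ if $x\in\bigcup O_i$ and $G(x)<H_j$, and set $w_j(x)=0$ otherwise. Apply Lemma 3.2 to chain $j$ with the data $w_j$, and refine the lattice along all chains.

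With $\rho_1=\bar\rho/6$, define $E_B$ as follows:

| Region | $E_B$ |
|---|---|
| $\Omega_1\setminus Z$ | $(1-c_1h)\,E\circ\Psi+hI$ |
| $\Omega_2\cup Z$, outside the chains | $\rho_1I$ |
| joints, within the chains | $\rho_1I$ |
| bars of the springs | $h^3I$ |
| other non-idle bars with direction $b$, within the chains | $\rho I+\rho_1(b\otimes b)\otimes(b\otimes b)$ |
| rest of the chains | $\rho I$ |

The Jacobian of $\Psi$ is $1+O(h)$, and $|\Omega_2\cup Z|\lesssim h$. Hence $E_B\in\mathcal E_\rho$ if the constant $c_1$ is large and $h$ is small.

The hinges depend continuously on $B$, so $B\mapsto E_B$ is continuous in $L^1$. Since $\rho I\preceq E_B\preceq\bar\rho I$, the matrix $C(E_B)$ is continuous as well.

**Step 5: proof of (11).** Define $v_j$ by (8) from the following nodal values: $w_j$ at lattice vertices, $z_i$ at the hinges of chain $j$, and $w_j(p_i)$ at the hinge $m_i$ of any other chain.

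A lattice triangle outside chain $j$ either misses the support of $\psi_j$ or has all its vertices on one side of the level $H_j$. Consequently $|\nabla v_j|\lesssim1$ outside chain $j$. Furthermore $v_j$ vanishes on $\Omega\setminus Z$ and on $\Gamma_0$, and $v_j=\psi_j+O(h)$ on $\partial\Omega$. Thus $v_j\in\mathcal V$ and
$$f_a(v_j)=(Ba)_j+O(h).\tag{14}$$

On chain $j$ we have $|\nabla v_j|\lesssim h^{-2}$. By (4) and (5), the half-edges and the edges between hinges have zero elongation. The undivided lattice edges have elongation $O(h)$. By Lemma 3.4, the contributions to the energy of $v_j$ are therefore:

- $O(h)$ from outside chain $j$;
- zero from its joints, and $O(h)$ from the axial stiffness of its bars;
- $O(h^3\cdot h^{-4}\cdot h^2)=O(h)$ from its spring;
- $O(\rho\cdot h^{-4}\cdot h)$ from the terms $\rho I$.

Hence $\int e(v_j):E_Be(v_j)\lesssim h+\rho h^{-3}$. If $Ba=a$, then $|(Ba)_j|\ge N^{-1/2}$ for some $j$, and (11) follows from (1) and (14).

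**Step 6: proof of (10).** Let $Ba=0$. The field $\tilde\sigma=\sum a_l\tilde\sigma_l$ has an Airy function on $\Omega_*$. By (13), Lemma 3.3 applies along every chain. It gives $\hat\sigma\in\Sigma(f_a)$ which equals $\tilde\sigma$ outside $Z$, is a truss stress on the chains, and satisfies $\int_Z|\hat\sigma|^2\lesssim h$.

Outside the spring of chain $j$, Step 5 and Lemma 3.4 give $|\hat\sigma:e(v_j)|\lesssim|\hat\sigma|\mathbf 1_Z$. The integral of this bound is $O(h)$. Let $F_j$ be the force of $\hat\sigma$ in that spring, and $\Delta_j$ its elongation under $v_j$. By (14),
$$O(h)=f_a(v_j)=\int_\Omega\hat\sigma:e(v_j)=F_j\Delta_j+O(h).$$
The spring is parallel to $z_n$, so $|\Delta_j|\ge1/h$. Hence $|F_j|\lesssim h^2$, and the complementary energy in the spring is $O(F_j^2/h^3)=O(h)$.

Everywhere else in $\Omega_2\cup Z$ we have $\hat\sigma:E_B^{-1}\hat\sigma\le|\hat\sigma|^2/\rho_1$, which contributes $O(h)$. On $\Omega_1\setminus Z$, inequality (2), estimate (12) and a change of variables bound the complementary energy by $(1+ch)a^\top Qa+ch$. Now (1) gives (10). $\square$

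We can now prove the results on attainability.

*Proof of Proposition 4.1.* Put $X(B)=C-C(E_B)$. Map $B$ to the matrix obtained from $B+X(B)$ by clipping its eigenvalues to $[0,1]$. This is a continuous self-map of $\mathcal B$, so Brouwer's theorem gives a fixed point $B$.

Let $a$ be a unit eigenvector of $B+X(B)$ with eigenvalue $\lambda$. If $\lambda<0$, then $Ba=0$ and $a^\top X(B)a<0$, contrary to (9) and (10). If $\lambda>1$, then $Ba=a$ and $a^\top X(B)a>0$, contrary to (9) and (11). So no eigenvalue is clipped, and $X(B)=0$. $\square$

*Proof of Theorem 2.1.* For the value of $h\le1$ specified below, choose $E\in\mathcal E_+$ with $Y(E)^\circ\preceq Y^\circ+hI$. For $k\le K$, let $\sigma_k$ be its equilibrium stresses. They satisfy $\|\sigma_k\|_{L^2}^2\le\bar\rho(R+1)$. For each sensor take a fixed $\sigma_l\in\Sigma(f_l)$. These bounds determine the constant $c\ge1$ of Proposition 4.1.

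Suppose $N=K$. Take $h=(\omega\rho)^{1/3}$ with $\omega=2c(R+1)$. For small $\rho$, the upper bound in (9) is at least $(R+1)I$, and the lower bound is at most $Y+O(h)I$. Hence $Y+\varepsilon I$ is attained whenever $\varepsilon\le1$ exceeds a suitable multiple of $\rho^{1/3}$.

Suppose $N>K$. Take $h=\rho^{1/4}$ and $M=1/(4ch)$, so that the upper bound in (9) is $2MI$. Keep the stresses, but replace $E$ by
$$(1-c_2\omega h)E+\omega hI,\qquad c_2=\max\{3/\bar\rho,\ 3|\Omega|/\bar v\},$$
which belongs to $\mathcal E_+$ for fixed $\omega$ and small $h$. By (2), the corresponding matrix $Q$ satisfies
$$Q\preceq\begin{pmatrix}(1-c_2\omega h)^{-1}(Y^\circ+hI)&0\\0&c_3(\omega h)^{-1}I\end{pmatrix},$$
with $c_3$ independent of $\omega$. Fix $\omega=32cc_3$, and let $S$ be the sensor block of $Y$. For small $h$,
$$C:=\begin{pmatrix}Y^\circ+\varepsilon I&S^\top\\S&MI\end{pmatrix}\preceq2MI,\qquad C-(1+ch)Q-chI\succeq\begin{pmatrix}(\varepsilon-c_4h)I&S^\top\\S&\frac M2I\end{pmatrix}.$$
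The last matrix is positive semidefinite once $\varepsilon\ge c_4h+2R^2/M$, and this threshold is $O(\rho^{1/4})$. Proposition 4.1 realizes $C$, whose first $K$ columns are $Y+\varepsilon J$. $\square$

*Proof of Corollary 2.2.* Weak duality gives $D_\rho\le P_\rho$. All responses lie in $\mathcal Y$, so $D_\rho$ is at least the dual value of the convex problem. That value is $P_0$ by Slater's theorem.

Let $Y^*$ be a minimizer of the convex problem. By Theorem 2.1, the matrix $(1-t)Y^*+t\hat Y+c\rho^\alpha J$ is a response in $\mathcal E_\rho$ for all $t\in[0,1]$. The $g_i$ are convex and locally Lipschitz. This response is therefore feasible when $t$ is a sufficiently large multiple of $\rho^\alpha$, and its objective value is then at most $P_0+O(\rho^\alpha)$. $\square$

## 5 Optimality of the exponents

We now use the data (3). For $E\in\mathcal E_\rho$, put
$$\varepsilon=C_{11}(E)+C_{22}(E)+C_{33}(E)-3|\Omega|.$$
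The next result limits how compliant a nearly optimal design can be under the fourth load.

**Proposition 5.1.** *There is an absolute constant $c_0$, and for each $p\in(1,2)$ a constant $c_p$, such that every $E\in\mathcal E_\rho$ with $\varepsilon\le1$ satisfies*
$$C_{44}(E)\le c_0+c_p\big(\varepsilon+\varepsilon^{1+2/p}\rho^{-1}\big).$$

Implicit constants in this section depend only on $p$. For $j=1,2,3$, write
$$\sigma_j=Ee(u_j),\qquad t_j=\sigma_j-s_j,\qquad w_j=u_j-s_jx.$$
Let $t$ be the $3\times3$ matrix field with columns $t_j$ in the basis $s_1,s_2,s_3$, extended by zero outside $\Omega$.

**Lemma 5.2.** *We have*
$$\sum_j\int_\Omega e(w_j):Ee(w_j)+\int_\Omega(3-\operatorname{Tr}E)=\varepsilon.\tag{15}$$
*In particular $\varepsilon\ge0$. Moreover $\|t\|_{L^2}^2+\|E-I\|_{L^2(\Omega)}^2\lesssim\varepsilon$.*

*Proof.* Expand the squares and use $\int\sigma_j:s_j=f_j(s_jx)=|\Omega|$. This gives (15).

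Write $t=E-I+S$ on $\Omega$, where $S$ has columns $Ee(w_j)$. By (15) and $0\preceq E\preceq3I$, both $\|S\|_{L^2}^2$ and $\|3-\operatorname{Tr}E\|_{L^2}^2$ are at most $3\varepsilon$.

Since $\sigma_j$ and $s_j$ both lie in $\Sigma(f_j)$, each $t_j$ is divergence free on $\mathbb R^2$. Its Fourier transform is thus a multiple of $\xi^\perp\otimes\xi^\perp$. So $\hat t(\xi)=ba^\top$ with a real unit vector $b$ and $a\in\mathbb C^3$. Such a matrix satisfies $|\hat t|^2=|\operatorname{Tr}\hat t|^2+\frac12|\hat t-\hat t^\top|^2$. Plancherel's theorem and the symmetry of $E$ give
$$\|t\|_{L^2}^2=\|\operatorname{Tr}E-3+\operatorname{Tr}S\|_{L^2}^2+\tfrac12\|S-S^\top\|_{L^2}^2\lesssim\varepsilon.$$
The bound for $E-I=t-S$ follows. $\square$

We use two classical facts about the Hardy–Littlewood maximal operator $\mathcal M$. If $0<\beta<1$ and $\mathcal Mg$ is positive and finite a.e., then $(\mathcal Mg)^\beta$ is an $A_1$ weight, with constant depending only on $\beta$ [6]. Its reciprocal is then an $A_2$ weight. The Riesz transforms are bounded on $L^2$ with any $A_2$ weight, with norm controlled by the $A_2$ constant [5].

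*Proof of Proposition 5.1.* By (1), it suffices to bound $f_4(w)^2$ for $w\in H^1(\Omega)^2$ with $\int e(w):Ee(w)=1$.

**Step 1: size of $w$.** By Lemma 5.2, the set where $E$ has an eigenvalue below $1/2$ has area $O(\varepsilon)$. On that set $\int|e(w)|^2\le1/\rho$, and on its complement $\int|e(w)|^2\le2$. Subtract a rigid motion from $w$. Hölder's inequality and Korn's inequality in $L^p$ then give
$$\|w\|_{W^{1,p}}\lesssim\Lambda:=1+\varepsilon^{1/p-1/2}\rho^{-1/2}.$$
Extend $w$ to $H^1(\mathbb R^2)^2$, with support in a fixed disc and with the same bound. For $q=2p/(2-p)>2$ we have $\|w\|_{L^q}\lesssim\Lambda$.

**Step 2: a decomposition.** Put $\pi_j=\sigma_j:e(w)$ and $\phi_j=t_jw$, both zero outside $\Omega$. The Cauchy–Schwarz inequality gives
$$\|\pi_j\|_{L^1}\le(3|\Omega|+1)^{1/2},\qquad\|\phi_j\|_{L^1}\lesssim\varepsilon^{1/2}\Lambda.\tag{16}$$
Since $\operatorname{div}\phi_j=t_j:e(w)$, we have
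$$e(w)=\sum_j(\pi_j-\operatorname{div}\phi_j)s_j\quad\text{in }\Omega.\tag{17}$$
Insert this into the identity $\Delta w=2\operatorname{div}e(w)-\nabla\operatorname{Tr}e(w)$, and invert the Laplacian on $\mathbb R^2$ for each term. In $\Omega$ we obtain
$$w=w'+w''+w'''.$$
Here $w'$ is a combination of second-order Riesz transforms of the $\phi_j$, we have $|w''|\lesssim|\pi|*|x|^{-1}$, and $w'''$ is harmonic.

Let $\Omega'=\{5/8<|x|<9/2\}$. On $\Omega'$, the harmonic field $e(w''')=e(w)-e(w')-e(w'')$ equals its convolution with a fixed smooth radial mollifier. Use (17) and move all derivatives and integral operators onto the mollifier. This gives $|e(w''')|\lesssim\|\pi\|_{L^1}+\|\phi\|_{L^1}$ on $\Omega'$. By Korn's inequality in $L^4$ and Sobolev embedding, there is a rigid motion $w_0$ with
$$|w'''-w_0|\lesssim1+\varepsilon^{1/2}\Lambda\quad\text{on }\Omega'.\tag{18}$$

Put $\mu=(\mathcal M|w|^q)^{1/q}$. Then $|w|\le\mu$ a.e., and $\mu^{-2}$ is an $A_2$ weight because $2/q<1$. Hence
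$$\int|w'|^2\mu^{-2}\lesssim\int|t|^2|w|^2\mu^{-2}\lesssim\varepsilon.\tag{19}$$

**Step 3: estimates on most lines.** Fix a direction. Let $\ell_\tau$ be the line with this direction at signed distance $\tau$ from the origin, and put $b(\tau)=\int_{\ell_\tau}|\nabla w|^p$. Then $\int b\lesssim\Lambda^p$. Since $w$ has compact support, $|w|\lesssim b(\tau)^{1/p}$ on almost every $\ell_\tau$.

Let $T$ be a square of side $r\le1$, centred on $\ell_\tau$ and aligned with it. The Sobolev–Poincaré inequality gives
$$\Big(\frac1{|T|}\int_T|w|^q\Big)^{1/q}\lesssim\frac1{|T|}\int_T|w|+r\Big(\frac1{|T|}\int_T|\nabla w|^p\Big)^{1/p}\lesssim(\mathcal Mb(\tau))^{1/p},$$
where the last maximal function is one-dimensional. For larger squares the left side is $O(\Lambda)$. Thus $\sup_{\ell_\tau}\mu\lesssim\Lambda+(\mathcal Mb(\tau))^{1/p}$.

Minkowski's inequality gives
$$\|w''\|_{L^2(\ell_\tau)}\lesssim\int|\pi(x)|\operatorname{dist}(x,\ell_\tau)^{-1/2}\,dx.$$
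By (16), the integral of the right side over $|\tau|\le5$ is $O(1)$.

Now apply Chebyshev's inequality to this bound, to (19) and to Lemma 5.2, and apply the weak type inequality to $\mathcal Mb$. Outside a set of $\tau\in[-5,5]$ of any prescribed small measure, with constants depending on that measure, we get
$$\int_{\ell_\tau}\big(|t|^2+|w'|^2\mu^{-2}\big)\lesssim\varepsilon,\qquad\sup_{\ell_\tau}\mu\lesssim\Lambda,\qquad\|w''\|_{L^2(\ell_\tau)}\lesssim1.$$
On these lines, (18) and the Cauchy–Schwarz inequality yield
$$\int_{\ell_\tau\cap\Omega'}|t|\,|w-w_0|\lesssim\varepsilon^{1/2}+\varepsilon\Lambda.\tag{20}$$

**Step 4: a piecewise constant test stress.** Let $U$ be the convolution of the indicator functions of $[-1,1]^2$ and $\{|x_1|+|x_2|\le2\}$. Up to scaling this is the Zwart–Powell element [15]. It is $C^1$, quadratic on each of finitely many polygons, and supported in $\{|x|<4\}$.

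For $x\in[-1,1]^2$, the translated diamond cuts two corners from the square, of areas $(x_1+x_2)^2/2$ and $(x_1-x_2)^2/2$. So $U=4-|x|^2$ there. Thus $\theta=-\frac12\mathcal AU$ is piecewise constant, divergence free, and equal to $I$ on $(-1,1)^2$.

Translate $\theta$ by $y$ with $|y|<1/4$, mollify it slightly, and call the result $\sum\theta_js_j$. It equals $I$ near the inner circle and zero near the outer circle, and $\sum s_j\nabla\theta_j=0$. Test $\sigma_j\in\Sigma(f_j)$ with $\theta_j(w-w_0)$ and sum over $j$. This gives
$$f_4(w)=\sum_j\int_\Omega\theta_j\pi_j+\sum_j\int_\Omega(t_j\nabla\theta_j)\cdot(w-w_0).$$
By (16), the first sum is bounded by an absolute constant $c_*$.

Let the mollification radius tend to zero. By Lebesgue's differentiation theorem, for almost every $y$ the second sum is bounded in the limit by a constant times the integral of $|t||w-w_0|$ over the translated jump segments of $\theta$. These finitely many segments lie in $\Omega'$. We can therefore choose $y$ so that all their lines satisfy (20). Hence
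$$|f_4(w)|\le c_*+O\big(\varepsilon^{1/2}+\varepsilon^{1/2+1/p}\rho^{-1/2}\big).$$
Squaring proves the proposition with $c_0=2c_*^2$. $\square$

*Proof of Theorem 2.3.* By (15), $g_0\ge3|\Omega|$ on $\mathcal Y$, with equality at $Y(I)$. Increasing the entry $Y_{44}$ in case a), or $Y_{41}$ in case b), gives a strictly feasible minimizer in $\mathcal Y$. So Corollary 2.2 applies and $P_0=3|\Omega|$. For the lower bounds we need only consider feasible designs with $\varepsilon\le1$.

a) Take $\bar c\ge c_0+1$. Proposition 5.1 gives $1\le c_p(\varepsilon+\varepsilon^{1+2/p}/\rho)$, and therefore
$$P_\rho-P_0\gtrsim\rho^{p/(p+2)}.$$
To bound the dual value, apply Proposition 4.1 to $E=I$ and its equilibrium stresses, with $h=\rho^{1/4}$. It gives $E'\in\mathcal E_\rho$ with
$$C(E')=(1+ch)C(I)+chI+\operatorname{diag}\big(0,0,0,(4ch)^{-1}\big).$$
The convex combination of $C(I)$ and $C(E')$ with weight $4c\bar ch$ on $C(E')$ satisfies the constraint and has objective value $P_0+O(h^2)$. The Lagrangian is affine in the response. Hence, for each multiplier, it is at most $P_0+O(h^2)$ at one of the two designs. Thus $D_\rho\le P_0+O(\rho^{1/2})$. Taking $p$ close to $1$ proves a).

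b) Feasibility means $f_4(w_1)\ge1$. By (1) and (15), this forces $\varepsilon>0$ and $C_{44}(E)\ge1/\varepsilon$. Proposition 5.1 then gives
$$1\le c_0\varepsilon+c_p\big(\varepsilon^2+\varepsilon^{2+2/p}/\rho\big).$$
Hence $P_\rho-P_0\gtrsim\rho^{p/(2p+2)}$, and taking $p$ close to $1$ proves b). $\square$

## 6 Conclusion and Outlook

For plane FMO with finitely many boundary measurements, the duality gap anticipated in [14] does occur. Under the hypotheses of Corollary 2.2 it vanishes with the lower stiffness bound, and the limit problem is governed by weighted compliance minimization. On a finite element mesh with stiffness matrix $A(E)$ and load matrix $F$, the condition $Y^\circ\succeq Y(E)^\circ$ becomes the linear matrix inequality
$$\begin{pmatrix}Y^\circ&F^\top\\F&A(E)\end{pmatrix}\succeq0.$$

The results also bear on modelling. Constraints on sensors that are independent of the loads cost nothing in the limit $\rho\to0$, but their cost can decay as slowly as $\rho^{1/4+o(1)}$. The choice of $\rho$ can therefore matter even when it is very small. The hinges in our designs move about $1/h$ times as far as the boundary, so the theorems describe the linear model and do not establish that these designs are practical.

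Several questions remain. We have not estimated the effect of the finite element mesh size. The lower bounds lose an arbitrarily small power of $\rho$. For $N>K$, sharpness is proved for $P_\rho-P_0$ and not for the duality gap itself. Three-dimensional bodies, interior measurements and stress constraints are not covered.
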